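# How Many Temperatures Does Annealed Softmax Greedy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed softmax greedy (ASG) samples arms from a softmax of their empirical means. Overman and Bayati (2026) used it to model reinforcement learning with verifiable rewards, and proved regret $\tilde O(m+T/m)$ for $m$ Bernoulli arms whose prior has a linear upper tail. Greedy has the same rate, so that result gives annealing no role. We determine what annealing contributes when the verifier rejects correct answers with probability $\rho$. The best regret attainable with $k$ temperature scales is

$$\tilde\Theta\Big(m+\frac Tm+\sqrt{\rho T}\,\Big(\frac Tm\Big)^{1/(k+1)}\Big),$$

uniformly in $m$, $\rho$ and $k$. Here regret is measured against the top of the prior's support, and has the order of the Bayes regret when $m\ge\sqrt T$. A deterministic monotone schedule attains the bound. The lower bound allows any number of data-dependent switches among the scales. For fixed $\rho>0$ and the best $m$, the rates are $T^{2/3},T^{5/8},T^{3/5},\dots$, and reaching $\tilde O(\sqrt T)$ takes order $\log T/\log\log T$ scales. We also find the rate for every tail index $\beta>0$. The linear tail is exceptional: for every other $\beta$, order $\log\log T$ scales are necessary and sufficient for the limiting rate.

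## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) moves probability toward completions that pass an automatic check. It keeps no record of how uncertain its assessments are. Overman and Bayati (2026) explain why this can work in a bandit model: when near-optimal arms are plentiful, a softmax of empirical means has near-optimal Bayes regret.

Their policy is annealed, but only slightly. Its temperature changes by at most a factor $\log_2T$ over the whole run, and the same rate holds at temperature zero. The model also has a special feature. Its best arms have means close to $1$, so they almost never fail and are rarely abandoned through bad luck.

Verifiers do make mistakes (Rad et al., 2026). If correct answers are sometimes rejected, even the best arms have runs of failures, and a cold policy may never return to them. A warm policy does return, but it keeps paying for mediocre arms. This suggests a quantitative question: how many different temperatures must the policy use, and what is each one worth?

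### 1.1 A stylized lens: a fallible verifier and a budget of temperatures

We keep the many-armed model and the ASG policy, and add two parameters. The first is the verifier's false-negative rate $\rho$. The second is the number $k$ of temperature scales the schedule may use, where temperatures within a factor $\log_2T$ count as one scale. The setting of Overman and Bayati is $\rho=0$, $k=1$.

The budget restricts only the values of the temperature. Scores are updated after every pull, and the schedule may reheat, randomize or react to the data.

### 1.2 Main results and contributions

1. *The regret for every budget.* Theorems 5.2 and 5.3 give upper and lower bounds for all $m$, $T$, $\rho$, $k$ and $\beta$. They match up to logarithmic factors that do not depend on $k$ or $\rho$.

2. *Tolerance to verifier error.* With a linear tail and $\sqrt T$ arms, $k$ scales preserve the rate $\tilde O(\sqrt T)$ exactly when $\rho=\tilde O(T^{-1/(k+1)})$. At fixed $\rho>0$, the logarithmic schedule has Bayes regret $\tilde\Omega(T^{3/4})$ under every tuning. Independent false positives leave all these rates unchanged.

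3. *A critical tail.* At fixed $\rho>0$, the optimal exponent converges geometrically in $k$ when $\beta\ne1$. At $\beta=1$ it equals $\frac12+\frac1{2k+4}$, so the linear tail requires far more temperatures.

4. *Mechanism.* Warm rounds spread their pulls over good arms and slightly worse arms that resemble them. Cold rounds abandon good arms whose scores dip. Combining these effects bounds the number of good arms that survive any range of temperatures the schedule skips.

### 1.3 Paper organization

Section 2 discusses earlier work. Sections 3 and 4 define the model and the policies. Section 5 states the results, and Section 6 discusses their scope. All proofs are in Appendix A.

## 2 Related Work

**Boltzmann exploration.** The closest work is Overman and Bayati (2026), who prove the upper bound for $\rho=0$, $\beta=1$ and outline its extension to other tails. For a fixed number of arms, Cesa-Bianchi et al. (2017) show that cooling too early causes linear regret. They also give a two-phase schedule with logarithmic regret when the horizon and the gap are known. We know of no earlier characterization of regret by the number of temperatures.

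**Many-armed bandits and greedy policies.** Polynomial tail conditions come from the infinite-armed literature (Berry et al., 1997; Wang et al., 2008). When the largest possible mean is below $1$, the confidence-bound policy of Wang et al. has regret $\tilde O(T^{\max\{1/2,\,\beta/(1+\beta)\}})$. This is the limit of our rates as $k\to\infty$.

For linear tails, Bayati et al. (2020) prove that greedy has Bayes regret $\tilde O(m+T/m)$ for Bernoulli means reaching $1$, and $\tilde O(m+T/\sqrt m)$ for a class of rewards that includes Gaussians. These are the orders of our one-scale bound at $\rho=0$ and at fixed $\rho>0$. We borrow their use of arms whose empirical means never cross a threshold, and their use of Lundberg's inequality. Jedor et al. (2021) give worst-case bounds for greedy. Zhou et al. (2026) give two-sided bounds for regularized greedy with a fixed number of arms.

**Batches and elimination.** Rates indexed by a number of stages also arise in batched bandits (Perchet et al., 2016; Gao et al., 2019). A batch constraint delays feedback, and the lower bounds there exploit that delay. ASG receives feedback immediately, so a different argument is needed. Our schedule does resemble successive halving (Karnin et al., 2013), although it never explicitly removes an arm.

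**Imperfect verifiers.** Rad et al. (2026) study a mean-field model of group-based policy optimization with false positives and false negatives. They observe that false negatives keep the reward variance positive at the optimum, which slows convergence. The same asymmetry drives our results, through the random loss of good arms.

## 3 Problem Setup

Throughout, $T\ge2$ and $1\le m\le T$.

### 3.1 Many-armed Bernoulli bandit with a fallible verifier

Arm $i\in[m]$ produces a correct answer with probability $\nu_i$, where the $\nu_i$ are i.i.d. with law $\Gamma$. Independently on each pull, the verifier rejects a correct answer with probability $\rho$ and accepts a wrong one with probability $\rho'$. We assume $\rho+\rho'\le1/2$. Given the means, the rewards $X_{i,1},X_{i,2},\dots$ are therefore independent Bernoulli variables with mean

$$\mu_i=\rho'+(1-\rho-\rho')\nu_i .$$

We call $b:=1-\rho$ the *ceiling* and $U_i:=b-\mu_i$ the *gap* of arm $i$. The gap is within a factor $2$ of the true error probability $1-\nu_i$.

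### 3.2 Prior regularity

**Definition 3.1.** For $\beta>0$, the prior is *$\beta$-regular* if $\Gamma([1-u,1])=\Theta(u^\beta)$ as $u\downarrow0$.

For such a prior there are constants $0<c_0\le1\le C_0$, independent of $\rho$ and $\rho'$, with

$$c_0u^\beta\le\mathbb P(U_i\le u)\le C_0u^\beta\qquad(0<u\le1).\tag{3.1}$$

The proofs use only (3.1). They therefore also cover a perfect verifier whose best arms succeed with probability approaching $1-\rho$.

### 3.3 Bayes regret and regret to the ceiling

Let $A_t$ be the arm pulled in round $t$. Define

$$\widetilde R_T=\sum_{t=1}^TU_{A_t},\qquad \mathrm{BR}_{T,m}=\mathbb E\widetilde R_T-T\,\mathbb E\min_iU_i .$$

The first quantity generalizes the regret-to-$1$ of Overman and Bayati, and the second is the Bayes regret. For policies that begin by pulling every arm, Lemma A.4 shows that

$$\mathrm{BR}_{T,m}\le\mathbb E\widetilde R_T\le C\,\mathrm{BR}_{T,m}\qquad\text{when }m\ge T^{\beta/(1+\beta)}.\tag{3.2}$$

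### 3.4 Empirical means

Write $N_i(t)$ and $S_i(t)$ for the numbers of pulls and successes of arm $i$ through round $t$. Its *score* is $\widehat\mu_{i,t}=S_i(t)/N_i(t)$. We write $\widehat\mu_i(l)$ for the average of $X_{i,1},\dots,X_{i,l}$.

**Asymptotic notation.** Constants $c,C$ depend only on $(\beta,c_0,C_0)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $C(\log T)^C$. Where we say that $\rho$ is fixed, constants may also depend on $\rho$.

## 4 Algorithms

### 4.1 Annealed Softmax Greedy with $k$ scales

> **Algorithm 1 (ASG).** In rounds $1,\dots,m$, pull each arm once. In each later round $t$, choose $\eta_t\in[0,\infty]$ and pull arm $i$ with probability proportional to $\exp(\eta_t\widehat\mu_{i,t-1})$.

The value $\eta_t=\infty$ means a greedy pull. A *schedule* is a rule that chooses $\eta_t$ from the history and independent randomness.

**Definition 4.1.** A schedule has *$k$ scales* if there are deterministic $\bar\eta_1\le\dots\le\bar\eta_k$ in $[0,\infty]$ such that, almost surely, every $\eta_t$ lies in

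$$\bigcup_{j=1}^k\,[\bar\eta_j,\ \bar\eta_j\log_2T].$$

Let $\mathcal R_k$ be the infimum of $\mathbb E\widetilde R_T$ over these schedules. They may be tuned to all parameters of the model.

Greedy has one scale. So does the schedule $\eta_t\propto\log(t\vee2)$ of Overman and Bayati. Every $\varepsilon$-greedy rule has two scales, $0$ and $\infty$.

### 4.2 A staircase schedule

Set

$$\lambda=100\log T,\qquad a=\frac{1+\beta}2,\qquad s_k=\sum_{j=1}^{k-1}a^{-j},\qquad \delta_k=\Big[\frac\rho m\Big(\frac\rho T\Big)^{s_k/2}\Big]^{1/(1+\beta+s_k)}.\tag{4.1}$$

Thus $\delta_k$ is a weighted geometric mean of $(\rho/m)^{1/(1+\beta)}$ and $\sqrt{\rho/T}$. Put $m'=c_0m/(3\lambda)$, and define a target gap and a sequence of temperatures by

$$\delta=\Big(\frac m{m'}\Big)^{1/\beta}\max\Big\{\frac mT,\ m^{-1/\beta},\ \delta_k\Big\},\tag{4.2}$$

$$w_1=\max\Big\{\delta,\frac{\rho}{m'\delta^\beta}\Big\},\qquad w_{j+1}=\max\Big\{\delta,\sqrt{\frac\rho T}\Big(\frac{w_j}\delta\Big)^a\Big\}.\tag{4.3}$$

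If $\delta>1$, use greedy. Otherwise, Lemma A.5 shows that the $w_j$ decrease and first equal $\delta$ at some index $k'\le k$. After initialization, stage $j$ uses $\eta_t=1/w_j$. Each stage $j<k'$ lasts

$$T_j=\big\lceil C_*\lambda^{C_*}T\delta/w_j\big\rceil$$

rounds, unless the horizon ends first, where $C_*$ is a large constant. Stage $k'$ takes all remaining rounds.

## 5 Main Results

The benchmark is the known guarantee for an exact verifier.

**Proposition 5.1** (Overman and Bayati, 2026). *If $\rho=\rho'=0$ and $\Gamma$ is $1$-regular, ASG with a suitably tuned logarithmic schedule has $\mathrm{BR}_{T,m}=\tilde O(m+T/m)$.*

### 5.1 False negatives add a term that depends on the budget

**Theorem 5.2** (Linear tail). *If $\Gamma$ is $1$-regular, then for all $k\ge1$, $1\le m\le T$ and $\rho+\rho'\le1/2$,*

$$\mathcal R_k=\tilde\Theta\Big(m+\frac Tm+\sqrt{\rho T}\,\Big(\frac Tm\Big)^{1/(k+1)}\Big).$$

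*A deterministic nondecreasing schedule with at most $k$ values attains the upper bound. For $m\ge\sqrt T$, the optimal Bayes regret with $k$ scales has the same order.*

The first term pays for initialization, and the second is the gap of the best available arm. The third is the price of having only $k$ scales.

An informal calculation explains its exponent. Take $\rho$ constant, ignore logarithms, and aim for regret $T\delta$. A first temperature $w_1$ retains a fraction $w_1$ of the $m\delta$ arms with gap below $\delta$, so we need $w_1\ge1/(m\delta)$. At temperature $w$, about $w/\delta$ surviving arms share the $T\delta/w$ pulls that we can afford. Their means are then known to accuracy $w/(\delta\sqrt T)$, so the next stage can divide the temperature by $\delta\sqrt T$. Reaching temperature $\delta$ requires $(\delta\sqrt T)^{k-1}\ge1/(m\delta^2)$, which gives the third term.

**Theorem 5.3** (General tail). *If $\Gamma$ is $\beta$-regular, then over the same range of parameters,*

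$$\mathcal R_k=\tilde\Theta\big(m+Tm^{-1/\beta}+T\delta_k\big),$$

*with $\delta_k$ as in (4.1). A deterministic nondecreasing schedule with at most $k$ values attains the upper bound. For $m\ge T^{\beta/(1+\beta)}$, the optimal Bayes regret with $k$ scales has the same order.*

### 5.2 What each additional temperature buys

**Corollary 5.4** (Tolerance to false negatives). *Let $\beta=1$ and $m=\lceil\sqrt T\rceil$. Bayes regret $\tilde O(\sqrt T)$ is attainable with $k$ scales if and only if $\rho=\tilde O(T^{-1/(k+1)})$. Every logarithmic schedule has Bayes regret $\tilde\Omega(\sqrt\rho\,T^{3/4})$.*

The learner may also be able to choose $m$, by subsampling a large pool of arms.

**Corollary 5.5** (Best number of arms). *Fix $\rho>0$ and define*

$$\alpha_k=\frac12+\frac{\beta}{2(2+\beta+s_k)},\qquad\alpha_\infty=\max\Big\{\frac12,\frac\beta{1+\beta}\Big\}.$$

1. *Uniformly in $k$, $\min_m\mathcal R_k=\tilde\Theta(T^{\alpha_k})$.*
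2. *For $k=k(T)$, the rate $\tilde O(T^{\alpha_\infty})$ is attainable if and only if*
$$k=\Omega\Big(\frac{\log T}{\log\log T}\Big)\quad(\beta=1),\qquad k\ge\frac{\log\log T-\log\log\log T}{|\log a|}-O(1)\quad(\beta\ne1).$$
3. *Every schedule with values in $\{0,\infty\}$ has $\mathbb E\widetilde R_T=\tilde\Omega(T^{\alpha_1})$, for every $m$.*

Part 3 says that no $\varepsilon$-greedy rule improves on the one-scale exponent, although two well-chosen temperatures do. Some values of $\alpha_k$ are listed below.

| | $k=1$ | $k=2$ | $k=3$ | $k\to\infty$ |
|---|---|---|---|---|
| $\beta=1/2$ | $3/5$ | $13/23$ | $55/101$ | $1/2$ |
| $\beta=1$ | $2/3$ | $5/8$ | $3/5$ | $1/2$ |
| $\beta=2$ | $3/4$ | $5/7$ | $16/23$ | $2/3$ |

## 6 Discussion

Overman and Bayati ask when an abundance of good arms makes uncertainty-agnostic reweighting effective. In this model, the answer depends on the reward variance of the best arms. When it is small enough, one temperature suffices. When it is constant, the same policy can still match the rate of confidence-bound methods, but only by using an unbounded number of temperature scales.

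The results have several limits. The staircase is tuned to $T$, $\rho$ and the tail parameters. Its constants and logarithmic factors are large, and we make no claim about moderate horizons. The lower bound allows adaptive switching, but the scales themselves are fixed in advance. Finally, verifier errors are independent across pulls, so the harmlessness of false positives says nothing about errors that a policy can exploit. As in the original model, the connection to RLVR is an analogy.

## Appendix A. Proofs

We may assume that $T$ exceeds a large constant, since otherwise both sides of Theorem 5.3 are of constant order. Write $x\preceq y$ for $x\le C\lambda^Cy$. An event is *negligible* if it has probability $O(T^{-8})$. Such an event contributes at most $T^{-6}$ to the expectation of any count of arms or pulls.

### A.1 Accuracy of the empirical means

For $w>0$, define the nonincreasing function

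$$n(w)=\big\lceil\lambda(\rho+w)/w^2\big\rceil .$$

When $w\le\rho$, we have $\lambda\rho/w^2\le n(w)\le3\lambda\rho/w^2$.

**Lemma A.1.** *Fix $i$ and $l\ge1$. With conditional probability at least $1-2T^{-10}$ given $\mu_i$,*

$$|\widehat\mu_i(l)-\mu_i|\le w/2\quad\text{for every }w\ge U_i\text{ with }n(w)\le l.\tag{A.1}$$

*Hence the event $\mathcal C$ that (A.1) holds for all $i\le m$ and $l\le T$ has negligible complement.*

*Proof.* It suffices to treat the smallest admissible $w$. The reward variance is at most $1-\mu_i\le\rho+w$. Bernstein's inequality bounds the failure probability by

$$2\exp\Big(-\frac{lw^2}{8(\rho+7w/6)}\Big)\le2e^{-\lambda/10}.$$

A union bound gives the last claim. ∎

### A.2 Two-sided never-crossing bounds

For i.i.d. Bernoulli$(\mu)$ rewards, let $q_\theta(\mu)=\mathbb P(\widehat\mu(j)>\theta\text{ for all }j\ge1)$.

**Lemma A.2.** *For $0\le\theta<\mu\le1$,*

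$$\frac{\mu-\theta}{1-\theta}\le q_\theta(\mu)\le\frac{\mu-\theta}{\mu(1-\theta)}.\tag{A.2}$$

*If $\rho>0$, $\mu\le b$, $v>0$ and $l\ge1$, then*

$$\mathbb P\big(\widehat\mu(j)>b-v\text{ for all }j\le l\big)\le\frac{4v}\rho+\frac6{\sqrt{\rho l}}.\tag{A.3}$$

*Proof.* Let $M=\inf_{j\ge1}\sum_{s\le j}(X_s-\theta)$. The steps are bounded and have positive mean, so $M$ is integrable and the infimum is attained. Thus $q_\theta(\mu)=\mathbb P(M>0)$.

As in the recursion of Lindley (1952), $M=X_1-\theta+\min\{M',0\}$, where $M'$ has the law of $M$ and is independent of $X_1$. Taking expectations gives $\mathbb EM^+=\mu-\theta$. We always have $M\le1-\theta$, with equality on $\{X_1=1,\ M'>0\}$. These two facts give (A.2).

For (A.3), monotonicity lets us take $\mu=b$ and replace $v$ by $v'=\max\{v,\sqrt{2\rho/l}\}$. It suffices to prove the bound $4v'/\rho$, so assume $v'<\rho\le b$. The sample means form a reverse martingale, and Doob's inequality gives

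$$\mathbb P\big(\widehat\mu(j)>b-v'\text{ for all }j\ge l\big)\ge1-\frac{\rho}{lv'^2}\ge\frac12 .$$

Increasing events in independent variables are positively correlated (Harris, 1960). The probability in (A.3) is therefore at most $2q_{b-v'}(b)\le4v'/\rho$. ∎

### A.3 Comparing two counts

**Lemma A.3.** *Let $I_t,J_t$ be indicators adapted to a filtration $(\mathcal H_t)$, with $I_tJ_t=0$ and $\mathbb E[I_t\mid\mathcal H_{t-1}]\le r\,\mathbb E[J_t\mid\mathcal H_{t-1}]$. If $\zeta,\kappa>0$ satisfy $r(e^\zeta-1)\le1-e^{-\kappa}$, then for $x>0$,*

$$\mathbb P\Big(\exists t:\ \zeta\sum_{s\le t}I_s-\kappa\sum_{s\le t}J_s\ge x\Big)\le e^{-x}.$$

*Proof.* The assumptions give $\mathbb E[e^{\zeta I_t-\kappa J_t}\mid\mathcal H_{t-1}]\le1$. Apply Ville's maximal inequality to the product of these factors. ∎

### A.4 The two baseline terms

**Lemma A.4.** *Every policy that begins by pulling each arm once satisfies $\mathbb E\widetilde R_T\ge c(m+Tm^{-1/\beta})$ and (3.2).*

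*Proof.* By (3.1) and a union bound, $\min_iU_i>(2C_0m)^{-1/\beta}$ with probability at least $1/2$. Hence $\mathbb E\widetilde R_T\ge cTm^{-1/\beta}$. The case $m=1$ gives $\mathbb EU_1\ge c$, so initialization costs at least $cm$.

Now suppose $m\ge T^{\beta/(1+\beta)}$, so that $m\ge2$. Then

$$T\,\mathbb E\min_iU_i\le T\int_0^1e^{-c_0mu^\beta}du\le CTm^{-1/\beta}\le Cm .$$

Choose $u_0$ with $C_0(2u_0)^\beta=1/2$. The event $\{U_1>2u_0,\ U_2\le u_0\}$ has probability at least $c$. Counting only initialization, $\mathrm{BR}_{T,m}\ge m\,\mathbb E(U_1-U_2)^+\ge cm$. This proves (3.2). ∎

### A.5 The staircase keeps one good arm in play

**Lemma A.5.** *For $k\le\lceil\lambda\rceil$, the schedule of Section 4.2 is nondecreasing, has at most $k$ values, and satisfies $\mathbb E\widetilde R_T\preceq T\delta$, with $\delta$ as in (4.2).*

*Proof.* The claim is trivial if $\delta>1$, so assume $\delta\le1$. By construction, $m\le T\delta$ and $m'\delta^\beta\ge1$.

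*Step 1: the temperatures.* If $\rho=0$, then $w_1=\delta$. Otherwise put $B=\delta\sqrt{T/\rho}$. For any $\delta>0$, definition (4.1) gives

$$\Big(\frac\delta{\delta_k}\Big)^{1+\beta+s_k}=\frac{m\delta^{1+\beta}}\rho\,B^{s_k}.\tag{A.4}$$

By (4.2), the left side is at least $m/m'\ge1$. The right side is at most $B^{2+s_k}$. Hence $B\ge1$, that is, $\rho/\delta\le T\delta$.

If $w_1,\dots,w_k$ all exceeded $\delta$, then (4.3) and (A.4) would give

$$(w_k/\delta)^{a^{-(k-1)}}=\frac{\rho}{m'\delta^{1+\beta}}\,B^{-s_k}\le1,$$

a contradiction. So $k'\le k$. The recursion (4.3) iterates a nondecreasing map, so its orbit is monotone and $w_1\ge\dots\ge w_{k'}=\delta$. If $k'>1$, then $w_1=\rho/(m'\delta^\beta)\le\rho$.

*Step 2: three properties of the reward sequences.* Call arm $i$ a *champion* if $U_i\le\delta$ and $\widehat\mu_i(l)>b-2w_1$ for all $l\ge1$. By (A.2), or trivially when $b-2w_1<0$, each arm is a champion with probability at least

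$$c_0\delta^\beta\frac{w_1}{\rho+2w_1}\ge\frac{c_0}{3m'}=\frac\lambda m .$$

A champion therefore exists except with probability $e^{-\lambda}$.

Next define

$$\tau_i=\inf\{l\ge1:\widehat\mu_i(l)\le b-\lambda w_1\},\qquad u_{ij}=\max\{U_i,w_j\},$$

$$V_j=\sum_iu_{ij}\min\{\tau_i,n(u_{ij})\},\qquad\mathcal A_j=\{i:U_i\le2\lambda w_j,\ \tau_i>n(2\lambda w_j)\}.$$

We claim that, outside a negligible event,

$$V_j\preceq T\delta\quad(j\le k'),\qquad|\mathcal A_j|\preceq(w_j/\delta)^\beta\quad(j<k').\tag{A.5}$$

Consider one summand of $V_j$ and write $u=u_{ij}$. It is at most $2\lambda(1+\rho/u)\le4\lambda T\delta$, and at most $4\lambda$ if $u\ge\rho$. If $u<\rho$, summing (A.3) over $l$ bounds its conditional mean given $\mu_i$ by

$$u\Big(1+\frac{4\lambda w_1n(u)}\rho+12\sqrt{\frac{n(u)}\rho}\Big)\preceq1+\frac{w_1}u .$$

If $w_1=\delta$, this gives $\mathbb EV_j\preceq m\le T\delta$. Otherwise, split the range of $U_i$ dyadically. By (3.1) and $\delta\ge1/T$, we have $\mathbb E[1/\max\{U_i,\delta\}]\preceq1+\delta^{\beta-1}$, and so

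$$\mathbb EV_j\preceq m+mw_1\delta^{\beta-1}\preceq m+\rho/\delta\preceq T\delta .$$

For $j<k'$, (3.1) and (A.3) give $\mathbb E|\mathcal A_j|\preceq mw_j^\beta w_1/\rho\preceq(w_j/\delta)^\beta$.

By Chernoff's bound, a sum of independent variables in $[0,M]$ exceeds twice its mean plus $\lambda M$ with probability at most $e^{-\lambda}$. This proves (A.5).

*Step 3: which arms are pulled.* Condition on means and reward sequences for which $\mathcal C$ and (A.5) hold and a champion exists. Fix one champion. Only the policy's draws remain random.

In any round, the probability of pulling an arm whose score is at least $(\lambda-2)/\eta_t$ below the champion's is at most $me^{2-\lambda}$. Outside a negligible event, this never happens. In particular, $N_i(T)\le\tau_i$ for every $i$.

Call stage $j$ *protected* if $j=1$, or if the champion enters it with at least $n(w_j)$ pulls. Throughout a protected stage the champion's score is at least $b-2w_j$, so every pulled arm has score above $b-\lambda w_j$.

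A pull of arm $i$ in stage $j$ is *early* if the arm has had fewer than $n(u_{ij})$ previous pulls, and *late* otherwise. The early pulls cost at most $V_j$ and number at most $V_j/w_j$. At a late pull, (A.1) bounds the score by $b-U_i+u_{ij}/2$. So a late pull in a protected stage has

$$\text{score at most }b+w_j/2,\qquad U_i\le2\lambda w_j,\qquad i\in\mathcal A_j .$$

*Step 4: every stage is protected.* Let $j<k'$ be a protected stage. In its rounds, let $J_t$ indicate a pull of the champion. Let $I_t$ indicate a pull of another arm of $\mathcal A_j$ whose score is at most $b+w_j/2$. Lemma A.3 applies with $r=e^3(|\mathcal A_j|+1)$, $\zeta=1/(4r)$ and $\kappa=1$. Except with probability $e^{-\lambda}$, it gives $\sum I_t\le4r(\sum J_t+\lambda)$.

Suppose the stage is completed and the champion receives fewer than $n(w_{j+1})$ pulls in it. Then

$$T_j\le\frac{V_j}{w_j}+n(w_{j+1})+4r\big(n(w_{j+1})+\lambda\big)\preceq\frac{T\delta}{w_j}+\Big(\frac{w_j}\delta\Big)^\beta\frac\rho{w_{j+1}^2}\preceq\frac{T\delta}{w_j},$$

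where the last step uses (4.3). The implied constants do not depend on $C_*$, so this is impossible for large $C_*$. By induction, outside a negligible event every stage that begins is protected. In that case,

$$\widetilde R_T\le m+\sum_{j\le k'}V_j+\sum_{j<k'}2\lambda w_jT_j+2\lambda\delta T\preceq T\delta .\qquad∎$$

### A.6 Hot rounds share their pulls with decoys

We turn to the lower bound. Assume $\rho>0$ and fix any schedule. From now on,

$$R:=\mathbb E\widetilde R_T,\qquad\delta:=R/T .$$

A round $t>m$ is *$w$-hot* if $\eta_t\le1/w$, and *$\epsilon$-cold* if $\eta_t\ge1/(\lambda\epsilon)$. Statements about the temperature of every round refer to rounds after initialization and are meant almost surely. The quantity we track is

$$K(w)=\mathbb E\,\#\{i:U_i\le w,\ N_i(T)\ge n(w)\},$$

which is nondecreasing in $w$.

Fix $0<\epsilon\le w\le\rho$, and put $n=n(w)$ and $c_1=(c_0/(2C_0))^{1/\beta}$. Call arm $i$:

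- *good* if $U_i\le\epsilon$;
- a *decoy* if $c_1w/\lambda<U_i\le w/\lambda$;
- *mature* once it has had $n$ pulls.

Let $G_t$ and $D_t$ count the mature good arms and the mature decoys after round $t$. Let $h_x$ count the $w$-hot rounds $t$ in which $G_{t-1}\ge x$ and an already mature good arm is pulled. Finally, set

$$\kappa=\frac{4e^{28}C_0}{c_0}\Big(\frac{\lambda\epsilon}w\Big)^\beta,\qquad Q=\frac{\lambda R}{c_1w}.$$

Decoys receive at most $Q$ pulls in expectation. The next lemma transfers this bound to good arms by a change of measure, in the tradition of Lai and Robbins (1985).

**Lemma A.6.** *If $\kappa\le1$, then for every $x>0$,*

$$\mathbb EG_T\le\kappa\min\{K(w),Q/n\}+T^{-6},\tag{A.6}$$

$$\mathbb E\sum_{i\ \mathrm{good}}\min\{N_i(T),n\}\le\kappa Q+T^{-6},\tag{A.7}$$

$$\mathbb Eh_x\le e^2\kappa Q+Te^{-2x}+T^{-6}.\tag{A.8}$$

*Proof.* Since $\kappa\le1$, no good arm is a decoy. Call a string of $n$ rewards *typical* if its average is within $3w/2$ of $b$. By Lemma A.1, the first $n$ rewards of a good arm are typical except with probability $2T^{-10}$.

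A string with $f$ failures has likelihood $(\rho+u)^f(b-u)^{n-f}$ at gap $u$. For a typical string and $0\le u\le w/\lambda$, the derivative of the log-likelihood satisfies

$$\left|\frac{f-n(\rho+u)}{(\rho+u)(b-u)}\right|\le\frac{8nw}\rho\le\frac{24\lambda}w .$$

The likelihood thus varies by a factor at most $e^{24}$ on this interval. By (3.1), decoys have prior probability at least $\frac{c_0}2(w/\lambda)^\beta$. For every typical string $\mathbf x$, Bayes' rule gives

$$\mathbb P(\text{good}\mid\mathbf x)\le\frac\kappa{2e^4}\,\mathbb P(\text{decoy}\mid\mathbf x).\tag{A.9}$$

The variable $\min\{N_i(T),n\}$ is determined by the first $n$ rewards of arm $i$, the rewards of the other arms, and the policy's randomness. Given those $n$ rewards, it is independent of $U_i$. Multiply (A.9) by the conditional probability that the arm matures, average over typical strings, and sum over arms. This gives $\mathbb EG_T\le\kappa\,\mathbb ED_T+T^{-6}$. Since $\mathbb ED_T\le\min\{K(w),Q/n\}$, we obtain (A.6). Using the conditional mean of $\min\{N_i(T),n\}$ instead gives (A.7).

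For (A.8), reveal each arm's mean just after it matures. Formally, let $\mathcal H_{t-1}$ contain the history through round $t$ and the means of the arms that were mature after round $t-1$. The posterior factorizes over arms. So, given $\mathcal H_{t-1}$, an arm that matures in round $t$ has the posterior determined by its own $n$ rewards.

Let $I_t$ indicate that a good arm with a typical string matures in round $t$, and let $J_t$ indicate that a decoy matures. By (A.9), Lemma A.3 applies with $r=\kappa/(2e^4)$ and $\zeta=4$, because $\kappa/2\le1-e^{-\kappa}$. Except with probability $e^{-2x}+O(T^{-8})$, the event $\mathcal C$ holds and

$$4G_t<\kappa D_t+2x\quad\text{for all }t .$$

In that case, every round with $G_{t-1}\ge x$ starts with two properties:

- $G_{t-1}\le\kappa D_{t-1}$;
- all mature good arms and mature decoys have scores in $[b-3w/2,\ b+w/2]$.

Both properties are determined by the means and the past. In any $w$-hot round that has them, the conditional probability of pulling a mature good arm is at most $e^2\kappa$ times that of pulling a decoy. Such rounds contribute at most $e^2\kappa Q$ to $\mathbb Eh_x$. The exceptional event contributes the remaining terms of (A.8). ∎

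**Lemma A.7** (What regret $R$ requires). *There is a constant $C_1$ such that, whenever $C_1\lambda\delta\le w\le\rho$,*

$$\max\Big\{1,\ c\Big(\frac w{\lambda\delta}\Big)^\beta\Big\}\le K(w)\le\frac{CRw}\rho,\tag{A.10}$$

*and with positive probability some round $t>m$ is not $w$-hot.*

*Proof.* Take $\epsilon=4\delta$. For large $C_1$, we have $\kappa\le1/4$ and $Q\le T/100$. Arms that are not good receive at most $R/\epsilon=T/4$ pulls in expectation. By (A.7), already mature good arms therefore receive at least $T/2$ pulls in expectation.

It follows that $\mathbb EG_T\ge1/2$. Then (A.6) gives $K(w)\ge1/(4\kappa)$, which is the lower bound in (A.10). If every round were $w$-hot, we would also have $\mathbb Eh_1\ge T/2$, contradicting (A.8).

For the upper bound, choose $\epsilon$ so that $\kappa=1$. Then $\epsilon$ is a constant multiple of $w/\lambda$. The expected number of mature arms with gap above $\epsilon$ is at most $R/(n\epsilon)$. Together with (A.6),

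$$K(w)\le\frac R{n\epsilon}+\frac Qn+T^{-6}\le\frac{CRw}\rho+T^{-6}.$$

The last term can be absorbed because $K(w)\ge1$. ∎

### A.7 A key inequality: cold rounds discard good arms

Put $w_+=\rho/(24\lambda^2)$. In the next lemma, good still means $U_i\le\epsilon$. The maturity count $n$, which defines $G_t$, is now a free parameter.

**Lemma A.8.** *Let $0<\epsilon\le w_+$, $1\le n\le n(\epsilon)$ and $\theta=b-2\lambda^2\epsilon$. Let $L\ge1$ be a deterministic number such that, on $\mathcal C$, every good arm that matures satisfies $1+n(\widehat\mu_i(n)-\theta)\le L$. Let $h$ count the rounds $t$ that are not $\epsilon$-cold, have $G_{t-1}\ge\lambda$, and pull an already mature good arm. Then*

$$K(\epsilon)\preceq1+\frac\epsilon\rho\Big(L\,\mathbb EG_T+\frac\rho L\,\mathbb Eh\Big).$$

The intuition comes from the arcsine law: a random walk rarely spends little time below its starting point. Once a strong competitor exists, an arm can be pulled at a low score only in rounds that are not cold.

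*Proof.* Set $\gamma=24\lambda^2\epsilon/\rho\le1$. If $\gamma L>1$, then $K(\epsilon)\le\mathbb EG_T\le\gamma L\,\mathbb EG_T$ and we are done. Assume $\gamma L\le1$. We use the filtration generated by the history and all the means.

*Step 1: a score floor appears early.* For a good arm, let

$$H_i(t)=S_i(t)-(b-2\epsilon)N_i(t).$$

At a pull of the arm, its increment $\xi$ satisfies $|\xi|\le1$, $\mathbb E\xi\ge\epsilon$ and $\mathbb E\xi^2\le3\rho$. Put $H_*=3\lambda\rho/\epsilon$. Let $\sigma$ be the first time at which $\sum_{i\ \mathrm{good}}H_i(t)^+\ge H_*$, with $\sigma=T$ if there is none. By the definition of $\sigma$ and optional stopping,

$$\sum_{i\ \mathrm{good}}H_i(\sigma)^+\le H_*+1,\qquad\epsilon\,\mathbb E\sum_{i\ \mathrm{good}}N_i(\sigma)\le H_*+1.\tag{A.11}$$

With $g=\epsilon/(3\rho)$, we have $\mathbb Ee^{-g\xi}\le1-g\epsilon+3g^2\rho=1$. By the maximal inequality, a walk with these increments started at $H>0$ ever becomes nonpositive with probability at most $e^{-gH}$. This is Lundberg's bound.

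Given the means and the history at time $\sigma$, the unread reward sequences are independent. On $\{\sigma<T\}$, the probability that all the positive walks later become nonpositive is therefore at most $e^{-gH_*}=e^{-\lambda}$. Outside this event, some arm has score above $b-2\epsilon$ in every round after $\sigma$.

Call a pull *low* if the pulled arm has score at most $\theta$. In an $\epsilon$-cold round with some score above $b-2\epsilon$, a low pull has probability at most $me^{-\lambda}$. So the expected number of low pulls in $\epsilon$-cold rounds after $\sigma$ is at most $T(m+1)e^{-\lambda}\le1$.

*Step 2: a potential.* Define $Y_i(t)=1+S_i(t)-\theta N_i(t)$ and

$$\psi(y)=\begin{cases}\gamma L\,e^{y/L},&y\le0,\\ \gamma L+1-e^{-\gamma y},&y\ge0.\end{cases}$$

The function $\psi$ is continuously differentiable, and

$$0\le\psi(y)\le\min\{2,\ \gamma L+\gamma y^+\},\qquad0\le\psi'\le\gamma,\qquad\psi''\le\gamma/L\ \text{ away from }0 .$$

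Ignore the first $\lceil\lambda\rceil$ good arms to mature. Track every other good arm that matures, starting at the time $t_i$ that is the later of $\sigma$ and its maturity time. Let $\Psi=\sum_i\psi(Y_i(T))$, with the sum over tracked arms.

If $t_i$ is the maturity time, then $Y_i(t_i)\le L$ on $\mathcal C$. If $t_i=\sigma$, then

$$Y_i(t_i)\le1+H_i(\sigma)^++2\lambda^2\epsilon N_i(\sigma).$$

Using (A.11) and $\gamma H_*=72\lambda^3$, the starting values satisfy

$$\mathbb E\sum_i\psi(Y_i(t_i))\le2\gamma L\,\mathbb EG_T+\gamma(1+2\lambda^2)(H_*+1)+1\preceq1+\gamma L\,\mathbb EG_T.\tag{A.12}$$

*Step 3: only low pulls raise the expected potential.* At a pull of a tracked arm, the increment $\xi$ of $Y_i$ satisfies

$$|\xi|\le1,\qquad0\le\mathbb E\xi\le\gamma\rho/12,\qquad\rho/4\le\mathbb E\xi^2\le3\rho .$$

If the pull is not low, then $Y_i>1$ beforehand and $Y_i>0$ afterwards. The expected change in $\psi$ is then $e^{-\gamma Y_i}(1-\mathbb Ee^{-\gamma\xi})$. This is nonpositive, because $e^{-x}\ge1-x+x^2/3$ for $|x|\le1$ gives $\mathbb Ee^{-\gamma\xi}\ge1$.

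At a low pull, Taylor's theorem and $\gamma L\le1$ bound the expected change by

$$\frac{\gamma^2\rho}{12}+\frac{3\gamma\rho}{2L}\le\frac{2\gamma\rho}L .$$

Every pull of an arm that is being tracked comes after $\sigma$, comes after initialization, and has $G_{t-1}\ge\lambda$. By Step 1, the expected number of such pulls that are low is at most $\mathbb Eh+1$. With (A.12), this gives

$$\mathbb E\Psi\preceq1+\gamma L\,\mathbb EG_T+\frac{\gamma\rho}L\,\mathbb Eh .$$

On $\mathcal C$, a good arm with $N_i(T)\ge n(\epsilon)$ has final score at least $b-3\epsilon/2$. Hence $Y_i(T)\ge\lambda^2\epsilon\,n(\epsilon)\ge1/\gamma$, and $\psi(Y_i(T))\ge1/2$. Therefore $K(\epsilon)\le\lambda+2+2\,\mathbb E\Psi$, which proves the lemma. ∎

**Lemma A.9** (The cost of skipping temperatures). *There is a factor $P_0=C\lambda^C$ such that the following hold for $C_1\lambda\delta\le\epsilon\le w\le w_+$.*

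*(a) If every round is $\epsilon$-cold, or if $\epsilon=w_+$, then*

$$K(\epsilon)\le P_0\big(1+m\epsilon^{1+\beta}/\rho\big).$$

*(b) If every round is $w$-hot or $\epsilon$-cold, then*

$$K(\epsilon)\le P_0\Big(1+\Big(\frac\epsilon w\Big)^{1+\beta}\sqrt{\frac{K(w)Rw}\rho}\Big).$$

*Proof.* (a) The expected number of good arms is at most $C_0m\epsilon^\beta$. If $\epsilon=w_+$, this already gives the claim. Otherwise apply Lemma A.8 with $n=1$ and $L=2$, noting that $h=0$.

(b) If $\kappa>1$, then $w/\epsilon\preceq1$. The claim then follows from (A.10), which gives $K(\epsilon)\le K(w)\le\sqrt{CK(w)Rw/\rho}$.

Suppose $\kappa\le1$, and take $n=n(w)$. On $\mathcal C$, a good arm that matures has

$$1+n(\widehat\mu_i(n)-\theta)\le1+n(w/2+2\lambda^2\epsilon)\le9\lambda^3\rho/w .$$

By the upper bound in (A.10), Lemma A.8 therefore applies with

$$L=C\lambda^3\sqrt{\frac{\rho R}{wK(w)}}$$

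for a large constant $C$. By hypothesis, $h\le h_\lambda$. Lemma A.6 gives $\mathbb EG_T\le\kappa K(w)+T^{-6}$ and $\mathbb Eh\le e^2\kappa Q+1$. The two additive errors contribute $\preceq1$, since $\epsilon L/\rho\preceq\sqrt T$ and $\epsilon/L\le1$. Hence

$$K(\epsilon)\preceq1+\frac{\epsilon\kappa}\rho\sqrt{\frac{\rho RK(w)}w}.$$

Substituting $\kappa\preceq(\epsilon/w)^\beta$ finishes the proof. ∎

### A.8 Proof of Theorems 5.2 and 5.3

When $\beta=1$, we have $s_k=k-1$ and $T\delta_k=\sqrt{\rho T}\,(T/m)^{1/(k+1)}$. So Theorem 5.2 is a case of Theorem 5.3. The statements about Bayes regret follow from (3.2).

**Upper bound.** Lemma A.5 covers $k\le k_0:=\lceil\lambda\rceil$. For larger $k$, use the staircase for $k_0$. If $\rho\le T^{-1-\beta}$, then $T\delta_{k_0}\le1$ and nothing is lost. Otherwise write

$$\log\delta_k=\frac12\log\frac\rho T+\frac{\log\big[(\rho/m)(T/\rho)^a\big]}{1+\beta+s_k}.$$

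The numerator of the last fraction is $O(\lambda)$ in absolute value. Over $k\ge k_0$, the reciprocal of the denominator varies by $O(1/\lambda)$. Indeed, $s_k\ge k-1$ when $\beta\le1$, and $s_k$ converges geometrically when $\beta>1$. Hence $\delta_{k_0}\le C\delta_k$.

**Lower bound.** Fix a schedule with $k$ scales, and let $\delta=R/T$. By Lemma A.4, it remains to prove $\delta_k\preceq\delta$ when $\rho>0$.

By (A.10), there is a factor $\Lambda$ with $C_1\lambda\le\Lambda\preceq1$ such that $K(w)\ge2P_0$ whenever $w_-:=\Lambda\delta\le w\le\rho$. In this range, the additive $1$ in Lemma A.9 can be dropped at the cost of a factor $2$.

Suppose first that $w_->w_+$, so that $\rho\preceq\delta$. Lemma A.4 gives $\delta\ge cm^{-1/\beta}$ and $\delta\ge c/T$. Both $(\rho/m)^{1/(1+\beta)}$ and $\sqrt{\rho/T}$ are then $\preceq\delta$, and so is their weighted geometric mean $\delta_k$.

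Now suppose $w_-\le w_+$. Put $v_j=1/(\lambda\bar\eta_j)\in[0,\infty]$. Since $\log_2T\le\lambda$, a round in scale $j$ is $w$-hot for all $w\le v_j$ and $\epsilon$-cold for all $\epsilon\ge v_j$. Let $x_j$ be the point of $[w_-,w_+]$ nearest to $v_j$, so that $x_1\ge\dots\ge x_k$. These points have three properties.

- Either $x_1=w_+$, or $x_1\ge v_1$ and every round is $x_1$-cold.
- For $j<k$, every round is $x_j$-hot or $x_{j+1}$-cold. If $x_j=x_{j+1}$, this holds for any value of $\eta_t$. Otherwise $x_j\le v_j$ and $x_{j+1}\ge v_{j+1}$.
- We have $x_k=w_-$. Otherwise every round would be $w_-$-hot, contrary to Lemma A.7.

Set

$$B=\delta\sqrt{T/\rho},\qquad z_j=x_j/\delta,\qquad K_j=K(x_j),\qquad y_j=K_j/z_j^{1+\beta}.$$

Lemma A.9(a) gives $y_1\preceq m\delta^{1+\beta}/\rho$. Since $Rx_j/\rho=B^2z_j$, Lemma A.9(b) gives

$$y_{j+1}\preceq B\,z_j^{-1/2-\beta}K_j^{1/2}=B\,y_j^a\Big(\frac{z_j^\beta}{K_j}\Big)^{\beta/2}\preceq B\,y_j^a,$$

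where the last step uses (A.10). Also $y_k\ge\Lambda^{-1-\beta}$. So a single factor $1\le P\preceq1$, independent of $j$ and $k$, satisfies

$$y_1\le P\,\frac{m\delta^{1+\beta}}\rho,\qquad y_{j+1}\le PB\,y_j^a,\qquad y_k\ge\frac1P .$$

Raise the middle inequality to the power $a^{-j}$ and chain over $j=1,\dots,k-1$. By (A.4),

$$P^{-a^{-(k-1)}}\le y_k^{a^{-(k-1)}}\le(PB)^{s_k}y_1\le P^{1+s_k}\Big(\frac\delta{\delta_k}\Big)^{1+\beta+s_k}.$$

Since $a^{-(k-1)}\le1+s_k$, we conclude that $\delta\ge\delta_k/P^2$. ∎

### A.9 Proof of the corollaries

For $\beta=1$ and $m=\lceil\sqrt T\rceil$, Theorem 5.2 gives optimal Bayes regret

$$\tilde\Theta\Big(\sqrt T\,\big(1+\sqrt{\rho\,T^{1/(k+1)}}\big)\Big).$$

Logarithmic schedules have one scale, so this proves Corollary 5.4.

For part 1 of Corollary 5.5, fix $\rho>0$. Uniformly in $k$, the term $T\delta_k$ has order $T(mT^{s_k/2})^{-1/(1+\beta+s_k)}$. This expression decreases in $m$ and equals $m$ at $m=T^{\alpha_k}$. We have $s_k\to\infty$ for $\beta\le1$ and $s_k\to2/(\beta-1)$ for $\beta>1$, so $\alpha_k\downarrow\alpha_\infty$. In particular $\alpha_k\ge\beta/(1+\beta)$, and the middle term $Tm^{-1/\beta}$ is at most $m$ at this choice.

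By part 1, the limiting rate is attainable exactly when $\alpha_k-\alpha_\infty=O(\log\log T/\log T)$. This difference equals $1/(2k+4)$ when $\beta=1$, and is $\Theta(e^{-k|\log a|})$ otherwise. This proves part 2.

For part 3, if $w_->w_+$ then $T\preceq R$. Otherwise every round is $w_+$-hot or $w_-$-cold. Apply Lemma A.9(b) with these two values, using $K(w_-)\ge2P_0$ and $K(w_+)\le m\le CR$. For fixed $\rho$, this gives $1\preceq\delta^{1+\beta}R$. Since $\delta=R/T$, we obtain $T^{(1+\beta)/(2+\beta)}\preceq R$, and this exponent is $\alpha_1$. ∎
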